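# A Short Proof of the Ceng–Wong Viscosity Theorem for Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong proved that, under suitable control conditions, a viscosity iteration in a Hilbert space converges strongly to a common solution of a monotone equilibrium problem and the fixed point problem of a uniformly asymptotically regular nonexpansive semigroup, provided such a solution exists. We give a short, self-contained proof of their full theorem from one quadratic inequality and Minty's argument. The proof needs no preliminary bound on the iterates and none of the sequence lemmas of Suzuki, Xu or Maingé.

**Mathematics Subject Classification.** 47H09, 47H10, 47H20, 47J25

**Keywords:** Viscosity approximation; Equilibrium problem; Nonexpansive semigroup; Minty's lemma; Strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem associated with $\Phi:C\times C\to\mathbb R$ asks for a point of

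$$EP(\Phi)=\{x\in C:\Phi(x,y)\ge 0\ \text{ for all } y\in C\}.$$

We work with the usual assumptions: for all $x,y,w\in C$,

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le 0$;

(A3) $\limsup_{t\to0^+}\Phi(tw+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Let $G\subset[0,\infty)$ be unbounded and closed under addition, and let $\Gamma=\{T_s:s\in G\}$ be a family of nonexpansive (that is, $1$-Lipschitz) self-mappings of $C$. We write $F(T)$ for the fixed point set of a mapping $T$ and put $F(\Gamma)=\bigcap_{s\in G}F(T_s)$. The family is a semigroup if $T_sT_r=T_{s+r}$ for all $s,r\in G$. The regularity condition relevant here is

$$\lim_{r\in G,\ r\to\infty}\ \sup_{x\in B}\|T_sT_rx-T_rx\|=0\quad\text{for every } s\in G \text{ and every bounded } B\subset C.\tag{1.1}$$

Moudafi's viscosity method [11] selects a fixed point of a nonexpansive mapping by mixing a contraction $f$ into the iteration with a vanishing weight. Takahashi and Takahashi [14] adapted it to equilibrium problems, and Yao and Noor [17] to semigroups. Ceng and Wong [7] combined the two settings in the scheme

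$$\begin{cases}u_n\in C,\quad \Phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all } y\in C,\\[4pt] x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}u_n,\qquad n\ge0.\end{cases}\tag{1.2}$$

Here $x_0\in C$, and the parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $r_n>0$ and $l_n\in G$ satisfy

(i) $\alpha_n+\beta_n+\gamma_n=1$, $\ \alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $l_n\to\infty$ and $\liminf_n r_n>0$.

It is classical that, under (A1)–(A4), the first line of (1.2) has exactly one solution $u_n$ [5, 8], so the scheme can be run. The convergence theorems below concern sequences satisfying (1.2), and our proof does not use this fact. We write $P_\Omega$ for the metric projection onto a nonempty closed convex set $\Omega$.

**Theorem 1.1** (Ceng and Wong [7, Theorem 3.1]). *Assume (A1)–(A4), (i)–(iii) and $|r_{n+1}-r_n|\to0$. Let $\Gamma$ be a semigroup for which the limit in (1.1) is uniform in $s$, suppose that $\Omega=F(\Gamma)\cap EP(\Phi)\ne\emptyset$, and let $f:C\to C$ be a contraction. Then the sequences $\{x_n\}$ and $\{u_n\}$ in (1.2) converge strongly to the point $z=P_\Omega f(z)$.*

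The proof in [7] first bounds the iterates. It then compares consecutive steps and applies Suzuki's lemma [13] to obtain $x_{n+1}-x_n\to0$. After further residual estimates and a weak compactness argument, it concludes with Xu's lemma on recursive inequalities [16]. Other schemes for the same problem appear in [6, 15].

The simplest alternative route known to us uses Maingé's lemma [9, Lemma 3.1] and avoids the comparison of consecutive steps. A representative result is the following.

**Theorem 1.2** (Aoyama, Kimura and Kohsaka [1, Theorem 4.1], for self-mappings in a Hilbert space). *Let $S_n:C\to C$ satisfy $\|S_nx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S_n)$, and let $F=\bigcap_nF(S_n)\neq\emptyset$. Suppose that, for every bounded sequence $\{y_n\}$ in $C$,*

*(a) if $\|y_n-p\|^2-\|S_ny_n-p\|^2\to0$ for some $p\in F$, then $S_ny_n-y_n\to0$;*

*(b) if $S_ny_n-y_n\to0$, then all weak cluster points of $\{y_n\}$ lie in $F$.*

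*If $u,x_0\in C$, $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n$ converges strongly to $P_Fu$.*

Viscosity theorems of this kind are given in [2] and [3, Section 4.3]. To reach Theorem 1.1 this way, one rewrites (1.2) in terms of suitable mappings $S_n$ and verifies conditions such as (a) and (b). The remaining work lies in the general theorem. The proofs in [1, 3] bound the iterates by induction and then pass to the limit twice, once with Maingé's lemma and once with Xu's. Saejung and Yotkaew [12] combine these two passages in a lemma on real sequences, whose proof then carries the case distinction.

We prove directly that, for each $\varepsilon>0$ and all large $n$,

$$\|x_{n+1}-z\|^2\le\max\{\varepsilon,\ \|x_n-z\|^2-c\varepsilon\alpha_n\},$$

where $c>0$ depends only on $f$. Convergence then follows from $\sum_n\alpha_n=\infty$. If the estimate failed infinitely often, a single inequality would show that the corresponding iterates are bounded, that their residuals tend to zero, and that their weak cluster points violate the variational inequality characterizing $z$.

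Several of the underlying ideas are known. Examining only the indices at which descent fails is the idea behind Maingé's method [9]. Showing that iterates enter a ball and stay there is familiar from methods with diminishing step sizes, and a related level-crossing argument for finite-dimensional Halpern iterations appears in [4, Lemma 3.1]. Our only lemma is Minty's argument [10] in its form for bifunctions (cf. [5]). The contribution here is the arrangement of the proof around the displayed estimate, which removes both the boundedness step and the sequence lemmas.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Besides Banach's contraction principle, we use only the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous. The projection $P_\Omega$ is nonexpansive and satisfies $\langle x-P_\Omega x,w-P_\Omega x\rangle\le0$ for $x\in H$ and $w\in\Omega$.

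**Lemma 2.1** (Minty). *Let $\Psi:C\times C\to\mathbb R$ satisfy (A1)–(A4). Then $EP(\Psi)$ is closed and convex. If $w_n\in C$, $w_n\rightharpoonup w$ and $\liminf_n\Psi(w_n,y)\ge0$ for every $y\in C$, then $w\in EP(\Psi)$.*

**Proof.** We first show that

$$EP(\Psi)=\{w\in C:\Psi(y,w)\le0\ \text{ for all }y\in C\}.\tag{2.1}$$

The inclusion $\subset$ follows from (A2). Conversely, let $w$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)w$ for $0<t<1$. By (A1) and (A4),

$$0=\Psi(y_t,y_t)\le t\Psi(y_t,y)+(1-t)\Psi(y_t,w)\le t\Psi(y_t,y),$$

so (A3) gives $\Psi(w,y)\ge0$. This proves (2.1), whose right side is closed and convex by (A4). In the last assertion, $w\in C$ and $\Psi(y,w)\le\liminf_n\Psi(y,w_n)\le0$ by (A4) and (A2), so (2.1) applies. $\square$

The lemma also covers fixed points. For $s\in G$, put

$$\Psi_s(x,y)=\langle x-T_sx,\,y-x\rangle.$$

This bifunction clearly satisfies (A1), (A3) and (A4). It satisfies (A2) because $\Psi_s(x,y)+\Psi_s(y,x)=\langle T_sx-T_sy,x-y\rangle-\|x-y\|^2\le0$. Taking $y=T_sx$ shows that $EP(\Psi_s)=F(T_s)$.

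## 3. Strong Convergence Theorem

The following statement contains Theorem 1.1.

**Theorem 3.1.** *Let $\Phi$ satisfy (A1)–(A4), let $\Gamma$ be a family of nonexpansive self-mappings of $C$ satisfying (1.1), and suppose that $\Omega=F(\Gamma)\cap EP(\Phi)\ne\emptyset$. Let $f:C\to C$ be a contraction. If $\{x_n\}$ and $\{u_n\}$ satisfy (1.2) with $x_0\in C$ and parameters as in (i)–(iii), then both converge strongly to the unique point $z$ with $z=P_\Omega f(z)$.*

**Proof.** By Lemma 2.1, the set $\Omega=EP(\Phi)\cap\bigcap_{s\in G}EP(\Psi_s)$ is closed and convex. The contraction $P_\Omega f$ of $C$ therefore has a unique fixed point $z$, and $g=f(z)-z$ satisfies

$$\langle g,w-z\rangle\le0\quad\text{for all } w\in\Omega.\tag{3.1}$$

Let $k\in[0,1)$ be a Lipschitz constant of $f$, and put

$$c=\tfrac12(1-k^2),\qquad a_n=\|x_n-z\|^2,\qquad v_n=T_{l_n}u_n,$$

$$D_n=\beta_n\|x_n-x_{n+1}\|^2+\gamma_n\|v_n-x_{n+1}\|^2+\gamma_n\|u_n-x_n\|^2.$$

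**Step 1.** *For every $n$,*

$$D_n+2c\alpha_na_{n+1}\le a_n-a_{n+1}+2\alpha_n\langle g,x_{n+1}-z\rangle.\tag{3.2}$$

Since $\Phi(u_n,z)\le-\Phi(z,u_n)\le0$, taking $y=z$ in (1.2) gives $\langle z-u_n,u_n-x_n\rangle\ge0$. Together with $T_{l_n}z=z$, this yields

$$\|v_n-z\|^2\le\|u_n-z\|^2\le a_n-\|u_n-x_n\|^2.\tag{3.3}$$

We now use $2k\sqrt{a_na_{n+1}}\le a_n+k^2a_{n+1}$ in the first line below, the identity $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ in the other two, and (3.3) in the last:

$$\begin{aligned}
2\langle f(x_n)-z,\,x_{n+1}-z\rangle&\le a_n+k^2a_{n+1}+2\langle g,x_{n+1}-z\rangle,\\
2\langle x_n-z,\,x_{n+1}-z\rangle&= a_n+a_{n+1}-\|x_n-x_{n+1}\|^2,\\
2\langle v_n-z,\,x_{n+1}-z\rangle&\le a_n+a_{n+1}-\|v_n-x_{n+1}\|^2-\|u_n-x_n\|^2.
\end{aligned}$$

Multiply these lines by $\alpha_n,\beta_n,\gamma_n$ and add. The left sides sum to $2a_{n+1}$, and (3.2) follows.

**Step 2.** *For each $\varepsilon>0$ there is an $N$ such that*

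$$a_{n+1}\le\max\{\varepsilon,\ a_n-c\varepsilon\alpha_n\}\quad\text{for all } n\ge N.\tag{3.4}$$

Suppose that the inequality fails for all $n$ in an infinite set $J$. In this step, $n$ ranges over $J$ and all limits are taken along $J$. We have $a_{n+1}>\varepsilon$ and $a_n-a_{n+1}<c\varepsilon\alpha_n<c\alpha_na_{n+1}$, so (3.2) gives

$$\frac{D_n}{\alpha_n}+c\|x_{n+1}-z\|^2\le2\langle g,x_{n+1}-z\rangle.\tag{3.5}$$

By the Cauchy–Schwarz inequality, $\|x_{n+1}-z\|\le2\|g\|/c$, and hence $D_n\le4\|g\|^2\alpha_n/c\to0$. By (i) and (ii), $\beta_n$ and $\gamma_n$ are bounded away from zero, so the three differences occurring in $D_n$ tend to zero. After passing to an infinite subset of $J$, we may thus assume that $x_{n+1}$, $u_n$ and $v_n$ are bounded and have the same weak limit $w$.

Fix $y\in C$ and $s\in G$. Condition (1.1), with $B=\{u_n:n\in J\}$, gives $v_n-T_sv_n\to0$. Using also (1.2) and $\liminf_n r_n>0$, we obtain

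$$\Psi_s(v_n,y)\to0,\qquad \Phi(u_n,y)\ge\frac1{r_n}\langle y-u_n,x_n-u_n\rangle\to0.$$

Hence $w\in\Omega$ by Lemma 2.1. But (3.5) and $a_{n+1}>\varepsilon$ give $2\langle g,w-z\rangle\ge c\varepsilon>0$, contrary to (3.1).

**Step 3.** *$x_n\to z$ and $u_n\to z$.*

Iterating (3.4), we get

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N-c\varepsilon\sum_{j=N}^n\alpha_j\Big\}\quad\text{for all } n\ge N.$$

Since $\sum_j\alpha_j=\infty$, the right side equals $\varepsilon$ for large $n$. As $\varepsilon$ was arbitrary, $x_n\to z$, and then $u_n\to z$ by (3.3). $\square$

**Remark 3.1.** The table compares the auxiliary arguments used by the three approaches. The papers [1, 3] treat Banach spaces, but the listed ingredients remain when their proofs are specialized to a Hilbert space.

| Ingredient | Ceng–Wong [7] | Route through [1, 3] | Proof above |
|---|---|---|---|
| Preliminary induction for boundedness | yes | yes | no |
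| Comparison of $u_{n+1}$ with $u_n$ and of $T_{l_{n+1}}$ with $T_{l_n}$ | yes | no | no |
| Suzuki's lemma | yes | no | no |
| Maingé's lemma and a second passage to the limit | no | yes | no |
| Xu's lemma | yes | yes | no |

All three approaches need quadratic estimates and must identify weak cluster points. Here the first task is done by (3.2) alone. The second is done by Lemma 2.1 for both problems, so no separate demiclosedness principle is required.

Two special cases recover Corollaries 3.1 and 3.2 of [7]. In both, $f:C\to C$ is a contraction, $x_0\in C$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy (i) and (ii).

**Corollary 3.1.** *Let $\Gamma$ be a family of nonexpansive self-mappings of $C$ satisfying (1.1), with $F(\Gamma)\ne\emptyset$, and let $l_n\in G$ tend to infinity. Then the sequence*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}x_n$$

*converges strongly to the point $z=P_{F(\Gamma)}f(z)$.*

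**Proof.** Apply Theorem 3.1 with $\Phi=0$, $r_n=1$ and $u_n=x_n$. $\square$

**Corollary 3.2.** *Let $\Phi$ satisfy (A1)–(A4), with $EP(\Phi)\ne\emptyset$, and let $r_n>0$ satisfy $\liminf_nr_n>0$. If $u_n$ satisfies the first line of (1.2) and*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nu_n,$$

*then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $z=P_{EP(\Phi)}f(z)$.*

**Proof.** Apply Theorem 3.1 with $G=\{0,1,2,\dots\}$, $l_n=n$ and every $T_s$ equal to the identity. $\square$

**Remark 3.2.** Three hypotheses of Theorem 1.1 were not used: the condition $|r_{n+1}-r_n|\to0$, the semigroup law, and the uniformity of (1.1) in $s$. In [7] they serve to compare consecutive steps. We claim no priority for removing them, since results based on Maingé's lemma also dispense with such comparisons; see, for example, [1, Theorem 5.2].
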